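# Idealized Distributions Do Not Suffice for Two-Encoder Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**—The likelihood encoder proves source coding theorems by showing that a code is close in total variation to an idealized distribution, under which the source letters are independent given what the decoder has recovered. It is shown that this method cannot reach the whole rate-distortion region of the two-encoder (Berger-Tung) network when the distortion measures may depend on both sources. For every $\varepsilon>0$, an open set of finite-alphabet sources, two distortion measures and an achievable point are constructed such that every sufficiently long code operating near that point is at total variation distance at least $1-\varepsilon$ from every idealized distribution. The codebooks, common randomness, auxiliary alphabets and test channels are unrestricted. In the other direction, for every finite-alphabet source, every achievable point is approached by codes with common randomness whose unnormalized divergence from an i.i.d. distribution stays bounded.

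## I. Introduction

A source coding theorem can be proved by describing the distribution that a code induces, without listing its error events. Song, Cuff and Poor [1] developed this approach around the likelihood encoder. They approximate the induced distribution, in total variation, by an idealized one in which the source is the output of a memoryless test channel fed with a codeword. The random binning technique of [2] reaches the same kind of approximation by another route. Such a description says much more than the distortion does, and it underlies results on channel synthesis [3] and secrecy [4].

With one encoder, nothing is lost by asking for this description: the proofs in [1] attain the rate-distortion functions of Shannon and of Wyner and Ziv. With two encoders they attain the Berger-Tung inner bound [5], [6], which is not tight in general [7]–[9]. Is this a defect of that bound or of the method? One might hope that every achievable point is attained by some code with an idealized description, perhaps using further auxiliary variables or algebraic codebooks. In the point-to-point case, good codes have such a description in normalized divergence [10].

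In this work we show that the method itself is incomplete. We construct two-encoder problems with an achievable point near which every long code is nearly singular to every idealized distribution. Hence no inner bound proved by a letter-by-letter approximation of this kind can be tight in general. The examples form an open set of sources, so they include sources with full support and no common part. They have very large alphabets, and their distortion measures depend on both sources. We do not settle the case of one distortion measure per source, which is the formulation in [1].

The closest earlier question is the conjecture of Cuff, Permuter and Cover [11] that, with unlimited common randomness, a prescribed i.i.d. distribution can be synthesized at the rates needed to produce its joint type. It holds for two nodes [12]. Our theorem implies that it fails for two encoders and one decoder, but the theorem is stronger than a gap for one target. It excludes all targets that meet the distortion constraints. It also excludes all mixtures of product distributions, with time-varying test channels and alphabets that grow with the blocklength. We complement it by showing that bounded divergence from an i.i.d. distribution is always attainable.

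The construction combines the linear codes of Körner and Marton [7] with a pairing of positions in complementary states, as in ergodic interference alignment [19]. That codes of short effective length can help distributed encoders was shown by Shirani and Pradhan [9]. Our converse shows that the pairing is forced. It uses the entropic form of Marton's conjecture, proved by Gowers, Green, Manners and Tao [13] and applied to channel coding in [15], and the Friedgut-Kalai-Naor theorem [14]. A related rigidity statement for source simulation appears in [16]. Our last step is in the spirit of the lower bounds for gap Hamming distance [17] and correlation estimation [18].

Section II collects tools, and Section III states the results. Section IV constructs the basic source and a code for it. Section V analyzes all codes for that source. Section VI completes the proofs, and Section VII concludes.

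## II. Preliminaries

### A. Notation

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. The restriction of a sequence $x$ to $F\subseteq[n]$ is $x_F$. Total variation is $\|P-Q\|_{TV}=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$. Unsubscripted norms are Euclidean. We use the inequalities of Fano and Pinsker, and the variational bound

$$D(P\|Q)\ge \mathbb E_P[g]-\log \mathbb E_Q[2^g].\tag{1}$$

### B. Two Inverse Theorems

The Ruzsa distance between the laws of independent random vectors $U,U'$ over $\mathbb F_2$ is $d_R[U;U']=H(U+U')-\frac12H(U)-\frac12H(U')$. It satisfies the triangle inequality.

**Property 1** ([13, Theorem 1.8]). *There is a subspace whose uniform distribution $U_0$ satisfies $d_R[U;U_0]+d_R[U';U_0]\le11\,d_R[U;U']$.*

**Property 2** ([14]). *If $f:\{\pm1\}^n\to\{\pm1\}$ has Fourier weight at least $1-\eta$ on degree one, then $f$ differs from some function $\pm x_i$ on an $O(\eta)$ fraction of inputs. The implied constant is absolute.*

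### C. Two Lemmas

**Lemma 1.** *Let $U$ be uniform on a finite vector space over $\mathbb F_2$, and let $M=f(U)$. Let $\eta$ be the average of $H(f(U+\tau)|M)$ over all vectors $\tau$. Then some linear map $L$ satisfies $H(M|LU)+H(LU|M)\le24\eta$.*

*Proof.* Let $(U',M')$ be an independent copy. Since $U+U'$ is uniform and independent of $U$,

$$H(U+U'|M,M')=H(U)+H(M'|M,U+U')-H(M')=H(U|M)+\eta .$$

Write $U_i$ for the law of $U$ given $M=i$. The display says that $d_R[U_i;U_j]$ has average $\eta$. Choose $j$ for which the average over $i$ is at most $\eta$, and then $i$ with $d_R[U_i;U_j]\le\eta$. Property 1 gives a subspace with $d_R[U_j;U_0]\le11\eta$. By the triangle inequality, $d_R[U_i;U_0]$ has average at most $12\eta$. If $L$ is the quotient map by this subspace, twice that average equals

$$2H(LU|M)+H(U|LU)-H(U|M)=H(LU|M)+H(M|LU).\qquad\blacksquare$$

**Lemma 2.** *Let $v_t$ be independent random vectors, each equal to zero or to a signed standard basis vector $\pm\mathbf 1_x$. Put $\lambda_x=\sum_t\mathbb P[v_t=\pm\mathbf 1_x]$. Then $\|\sum_t(v_t-\mathbb Ev_t)\|^2$ has mean at most $\|\lambda\|_1$, with equality if all $\mathbb Ev_t=0$. Its variance is at most $4\|\lambda\|_1+2\|\lambda\|^2$.*

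*Proof.* Let $w_t=v_t-\mathbb Ev_t$ have covariance $C_t$, so that $0\preceq\sum_tC_t\preceq\operatorname{diag}(\lambda)$. Taking traces gives the mean. The terms of $\sum_t\|w_t\|^2+2\sum_{t<t'}\langle w_t,w_{t'}\rangle$ are uncorrelated. Since $\|w_t\|\le2$, the first sum has variance at most $4\|\lambda\|_1$. The second has variance $4\sum_{t<t'}\operatorname{tr}(C_tC_{t'})\le2\|\lambda\|^2$. $\blacksquare$

## III. The Two-Encoder Problem

### A. Problem Setup and Result Review

The source letters $S_t=(S_{1t},S_{2t})$ are i.i.d. on a finite product alphabet. A random variable $\omega$, independent of the source and otherwise arbitrary, is known to all terminals. A code of length $n$ consists of:

- Encoders $M_i=f_i(S_i^n,\omega)$, $i=1,2$, where $M_i$ takes at most $2^{nR_i}$ values;
- A decoder $\hat S^n=g(M_1,M_2,\omega)$ with a finite reproduction alphabet.

Any private randomness can be included in $\omega$. For two nonnegative distortion measures $d_1,d_2$, the distortions of the code are $\frac1n\sum_t\mathbb E[d_i(S_t,\hat S_t)]$.

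**Definition 1.** A point $(R_1,R_2,D_1,D_2)$ is *achievable* if, for every $\gamma>0$, some code has rates and distortions that exceed it by at most $\gamma$.

**Definition 2.** A *decoder variable* is a function $V$ of $(M_1,M_2,\omega)$ that determines $\hat S^n$. A distribution $Q$ of $(S^n,V)$ is *idealized* if $S_1,\dots,S_n$ are conditionally independent given $V$ under $Q$. With $P$ denoting the system-induced distribution, the *defect* of a code is

$$\delta=\inf_{V,Q}\|P_{S^nV}-Q_{S^nV}\|_{TV}.\tag{2}$$

The marginal $Q_V$ is arbitrary. It may be uniform on a codebook, or it may be i.i.d. In the Berger-Tung proof of [1, Section V], take the random codebooks as $\omega$ and the two decoded codewords as $V$. That proof then gives $\delta\to0$.

### B. Main Results

**Theorem 1.** *For every $\varepsilon>0$ there exist finite alphabets, distortion measures $d_1,d_2$ depending on both sources, a nonempty open set $\mathcal P$ of source distributions, a point $(R_1,R_2,D_1,D_2)$ and $\gamma>0$ such that, for every source in $\mathcal P$:*

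*(a) the point is achievable;*

*(b) for all sufficiently large $n$, every code of length $n$ whose rates and distortions exceed the point by at most $\gamma$ has $\delta\ge1-\varepsilon$.*

Thus the point lies outside the closure of every inner bound established by long codes with vanishing defect. The next theorem shows that $1-\varepsilon$ cannot be replaced by a quantity tending to one with $n$.

**Theorem 2.** *For every finite-alphabet problem, every achievable point and every $\gamma>0$, there are a distribution $\overline P$ of $(S,\hat S)$ and codes of all large lengths $n$, exceeding the point by at most $\gamma$, such that*

$$\limsup_{n\to\infty}D\big(P_{S^n\hat S^n}\,\big\|\,\overline P^{\,n}\big)<\infty .$$

*In particular, $\limsup_n\delta<1$ for these codes.*

*Remark 1.* Take $\varepsilon<1$ in Theorem 1 and apply Theorem 2 with $\gamma/2$. At the resulting rates, the joint type converges to $\overline P$ and the total variation distance to $\overline P^{\,n}$ stays bounded away from one. By Theorem 1(b), the distance cannot tend to zero, even for nearby rates and targets. So, for two encoders with unlimited common randomness, the strong and empirical coordination regions of [11] differ, and channel synthesis has no strong converse.

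## IV. The Basic Source

Let $s$ be a large integer, and set

$$m=16^s,\qquad k=\sqrt m,\qquad \rho=s^{-1/4},\qquad p=\rho^2,\qquad G=\mathbb F_2^m\times\mathbb F_2^m .$$

### A. A Pseudorandom Pattern

**Lemma 3.** *For large $s$ there is $\phi:G\to\{0,\pm1\}$, with support $\Omega$ and row level sets $\Omega_{v,x}=\{z:\phi(x,z)=v\}$, such that:*

*(a) $|\Omega_{1,x}|=|\Omega_{-1,x}|=2^{m-s-1}$ for every $x$.*

*(b) $|\Omega_{v,x}\cap(\Omega_{v,x'}+u)|\le(1+1/m)2^{-m}|\Omega_{v,x}|^2$ for all $v$, $u$ and $x\ne x'$.*

*(c) In every affine subspace of $G$ of dimension at least $k$, the fraction of points in $\Omega$ is at most $6\cdot2^{-s}$.*

*(d) In every affine subspace of $G\times G$ whose two projections have dimension at least $k$, the fraction of pairs consisting of two distinct points of $\Omega$ is at most $18\cdot4^{-s}$.*

*Proof.* Choose the rows independently and uniformly subject to (a). The intersection in (b) is hypergeometric. By Hoeffding's inequality, each of the at most $3\cdot2^{3m}$ conditions fails with probability at most $\exp(-2^{m-3s-2}/m^2)$.

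Any $j$ distinct points all lie in $\Omega$ with probability at most $2^{-sj}$. Consider at most $2^k$ disjoint sets of size $i\in\{1,2\}$, and let $\ell=6\cdot2^{k-is}$. The probability that $\ell$ of these sets lie in $\Omega$ is at most $\binom{2^k}{\ell}2^{-is\ell}\le2^{-\ell}$. This survives a union bound over the at most $2^{4m(k+1)}$ affine subspaces of dimension $k$ in $G$ or $G\times G$. Partitioning larger subspaces into translates proves (c).

For (d), choose a $k$-dimensional space of directions on which both projections are injective. This can be done one vector at a time, because a vector space is not a union of two proper subspaces. In each coset, the pairs with distinct entries form a multigraph on $G$ of maximum degree two. This is a union of three matchings, and the preceding bound applies to each. $\blacksquare$

### B. Source and Distortion Measures

Each letter has a uniform bit $K$. Number the two halves of $x\in G$ by 0 and 1. Write $x^{\rm c}$ for half $K$ and $x^{\rm u}$ for the other half. Given $K$, generate the following independently.

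- A pair $(X,e)\in G\times\mathbb F_2$, which is uniform if $K=1$. If $K=0$, the letter is *planted* with probability $\rho$, and then $X$ is uniform on $\Omega$. Otherwise $X$ is uniform on $G$. A planted letter is *locked* with probability $1/4$, and then $(-1)^e=\phi(X)$. In all other cases $e$ is an independent uniform bit.
- A vector $W\in G$ with independent halves. The half $W^{\rm u}$ is uniform. The half $W^{\rm c}$ is zero with probability $1-p$ and uniform otherwise.
- A uniform bit $b$.

Put $Z=X+W$ and $a=b+e$. The encoders observe

$$S_1=(K,X,a),\qquad S_2=(K,Z,b).$$

The reproduction is $\hat S=(\hat K,\hat W,\hat a,Y,y)$, with $Y\in G$ and $y\in\mathbb F_2$. Let $\Phi(x,e)=(-1)^e\phi(x)$, and define

$$\begin{aligned}d_1&=m^4\,\mathbb 1\{(\hat K,\hat W,\hat a)\ne(K,W,a)\}+K\,\mathbb 1\{X+Y\notin\Omega\},\\ d_2&=K\,\big(1-\Phi(X+Y,e+y)\big).\end{aligned}\tag{3}$$

With $h=H(W|K)$, the point of interest is

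$$(R_1,R_2,D_1,D_2)=\Big(h+1,\;h+\tfrac32,\;\tfrac{1-\rho}2,\;\tfrac{1-\rho/4}2\Big).\tag{4}$$

For $K=0$ we have $\mathbb E\,\Phi(X,e)=\rho/4$ and $\rho'\triangleq\mathbb P[X\in\Omega]=\rho+(1-\rho)2^{-s}$.

### C. Achievability

Let $A=\{t:K_t=0\}$ and $B=\{t:K_t=1\}$. Pair the $i$th element $j$ of $A$ with the $i$th element $t$ of $B$, for as long as both exist.

**Encoders:** For each pair, Encoder 1 sends $X_t+X_j$ and Encoder 2 sends $Z_t+Z_j$. At unpaired positions they send $X^{\rm u}$ and $Z^{\rm u}$. This costs $mn$ bits each. Both also apply the same linear source code for $W^{\rm c}$, of rate just above $h-m$, to their halves $X^{\rm c}$ and $Z^{\rm c}$, as in [7]. Finally, Encoder 1 sends $a^n$, and Encoder 2 sends $K^n$ and the sums $b_t+b_j$.

**Decoder:** It recovers the sequence $W^{\rm c}$ with high probability. The two halves of $W_t+W_j$ are $W_t^{\rm u}+W_j^{\rm c}$ and $W_t^{\rm c}+W_j^{\rm u}$, so it recovers all of $W$. It outputs $Y_t=X_t+X_j$ and $y_t=e_t+e_j$.

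**Analysis:** On each pair, $(X_t+Y_t,e_t+y_t)=(X_j,e_j)$. The expected fraction of unpaired positions vanishes as $n\to\infty$. Hence (4) is achievable. $\blacksquare$

## V. All Codes for the Basic Source

**Proposition 1.** *Every code of length $n\ge2^{8m}$ whose rates and distortions exceed (4) by at most $1/m$ has $\delta\ge1-o(1)$ as $s\to\infty$.*

Throughout this section, $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$. They are uniform in $n$, in the code, and in the states and sets under discussion. We drop the superscript $n$ from sequences.

### A. High-Level Outline

We first show that recovering $W$ forces the messages to be nearly linear. The constraint on $d_1$ then forces the code to copy positions of $A$ into positions of $B$. The constraint on $d_2$ forces it to copy their bits $e$ as well, which leaves Encoder 2 almost no rate to describe those bits. A signed histogram of the letters therefore counts the same unknown fluctuation twice. Its variance is too large for conditionally independent letters.

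Call $(\omega,K^n)$ the *state*. A state is *regular* if $\big||A|-n/2\big|\le n/m$ and, given the state, the expected fraction of positions with $(\hat K,\hat W,\hat a)\ne(K,W,a)$ is at most $m^{-2}$. By the inequalities of Chebyshev and Markov, irregular states have probability $O(m^{-2})$. Unless we explicitly average over states, all quantities below are conditioned on a regular state.

### B. The Messages Are Nearly Linear

Fano's inequality gives

$$H(W,a|M_1,M_2)=O(n/m).\tag{5}$$

Since $W$ is independent of $(X,a)$, both $I(M_2;W|X,a)$ and $I(M_2;W|M_1)$ equal $nh-O(n/m)$. Comparing with $H(M_2)\le nh+O(n)$ gives

$$I(M_2;X,a)=O(n),\qquad H(M_2|M_1,W)=O(n).\tag{6}$$

Let $(\tilde W,\tilde b)$ be a conditionally independent copy of $(W,b)$ given $(X,a)$. Put $\tilde e=a+\tilde b$, and let $\tilde M_2$ be the message of Encoder 2 on input $(X+\tilde W,\tilde b)$. Define

$$\Xi=\big((\phi(X_j))_{j\in A},\,e,\,\tilde e,\,W^{\rm c},\,\tilde W^{\rm c},\,W^{\rm u}+\tilde W^{\rm u}\big).$$

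Given $\Xi$, each $X_j$ with $j\in A$ is uniform on a level set of $\phi$. By Lemma 3(a), $X_j^{\rm c}$ is then uniform. Also, $W^{\rm u}$ is uniform given $(\Xi,X)$. Hence $(Z,b)$ is uniform and independent of $\Xi$.

Given $(Z,b,\Xi)$, the letters of $W^{\rm u}$ are independent. They are uniform on $\mathbb F_2^m$ for $t\in B$. For $t\in A$ they are uniform on $Z_t^{\rm u}+\Omega_{\phi(X_t),\,Z_t^{\rm c}+W_t^{\rm c}}$. In particular,

$$I(Z,b;W^{\rm u}|\Xi)\le(s+1)n.\tag{7}$$

**Lemma 4.** *If $\Lambda$ is a function of $(Z,b,\Xi)$ that determines $M_2$, and $H(\Lambda|M_2,\Xi)=O(sn)$, then $I(\Lambda;W^{\rm u}|\Xi)=O(n/\sqrt m)$.*

*Proof.* The mutual information is $\sum_{t\in A}[m-H(W_t^{\rm u}|\Lambda,\Xi,W^{\rm u}_{<t})]$. Fix the conditioning variables in one term, and let $g$ be the largest posterior probability of a value of $Z_t^{\rm c}$. By Lemma 3(b), two independent samples of $W_t^{\rm u}$ coincide with probability at most $2^{-m}(1+1/m+2^{s+1}g)$. So the entropy falls short of $m$ by at most $2/m+2^{s+2}g$. Therefore

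$$I(\Lambda;W^{\rm u}|\Xi)\le 2n/m+2^{s+2}\textstyle\sum_tg_t,$$

where $g_t$ is the best probability of guessing $Z_t^{\rm c}$ from $(\Lambda,\Xi,W^{\rm u})$.

Let $Z'$ be $Z^{\rm c}$ plus an independent copy of $W^{\rm c}$. The letter $Z_t'$ can be guessed with probability at least $g_t/2$. Fano's inequality gives

$$\sum_t\Big(\frac{mg_t}2-1\Big)\le I(Z';\Lambda,\Xi,W^{\rm u})\le I(Z';M_2)+H(\Lambda|M_2,\Xi)+I(Z,b;W^{\rm u}|\Xi).$$

Here $I(Z';M_2)=I(X^{\rm c};M_2)$. By (6) and (7), the right side is $O(sn)$. The lemma follows because $s2^s\le\sqrt m$. $\blacksquare$

Taking $\Lambda=(M_2,b)$ gives

$$I(M_2,b;W,\Xi)=O(n/\sqrt m).\tag{8}$$

Thus $H(W,a|M_2,b)=H(W,e|M_2,b)\ge n(h+1)-O(n/\sqrt m)$. By (5), the same lower bound holds for $I(M_1;W,a|M_2,b)$. The rate constraint on $M_1$ then yields

$$H(M_1|M_2)\ge n(h+1)-O(n/\sqrt m),\qquad H(M_1|M_2,W,b,e)=O(n/\sqrt m).\tag{9}$$

In particular, $H(M_1|M_2,W)=O(n)$.

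For a linear map $L$ on $G^n$, let $r(F)$ be the rank of $x\mapsto x_F$ on $\ker L$. Write $r(F|F')=r(F\cup F')-r(F')$. The function $r$ is monotone and submodular, and $r(F)\le2m|F|$. Given $Lx$ and $x_{F'}$, the vector $x_F$ ranges over an affine space of dimension $r(F|F')$.

**Lemma 5.** *There is a linear map $L$, depending on the state, such that*

$$H(M_1,M_2|LX,W)=O(n/p),\tag{10}$$

$$r(F)\ge m|F|-O(pmn)\quad\text{for all }F\subseteq[n].\tag{11}$$

*Proof.* By (6) and (9),

$$H(\tilde M_2|M_2,\Xi,W^{\rm u})\le H(M_1|M_2,W)+H(\tilde M_2|M_1,\tilde W)=O(n).$$

By (7), Lemma 4 applies to $\Lambda=(M_2,\tilde M_2)$. It follows that $H(\tilde M_2|M_2,\Xi)=O(n)$.

For a fixed shift $\tau$, let $\sigma(\tau)=H(f_2((Z,b)+\tau)|M_2)$. Since $(Z,b)$ is uniform, $\sigma(\tau+\tau')\le\sigma(\tau)+\sigma(\tau')$. We have just shown that $\mathbb E\,\sigma(\tau)=O(n)$ for the random shift $\tau=(W+\tilde W,e+\tilde e)$.

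The letters of this shift are independent, and the law of each is at least $p/2$ times the uniform law. Put $\ell=\lceil2/p\rceil$ and couple $\ell$ copies of $\tau$ as follows. At each position, a randomly chosen copy takes the uniform component, of weight $1/\ell$. The other copies independently take the remaining component. The sum of the copies is uniform, so the average of $\sigma$ over all shifts is $O(n/p)$.

Lemma 1 now gives a linear map of $(Z,b)$. Dropping its dependence on the $n$ bits of $b$, we obtain $L$ with

$$H(M_2|LZ)+H(LZ|M_2)=O(n/p).$$

Since $LZ=LX+LW$, this proves (10). Finally, $r(F)=H(Z_F|LZ)\ge m|F|-I(Z^{\rm c};LZ)$. By (6),

$$I(Z^{\rm c};LZ)\le I(X^{\rm c};M_2)+H(LZ|M_2)+H(W^{\rm c})=O(pmn).\qquad\blacksquare$$

### C. The Code Pairs Positions

Let $\Delta(F)=\operatorname{rank}L+r(F)-H(LX,X_F)$. This is the divergence of $(LX,X_F)$ from the uniform law on the range of that linear map. It is nondecreasing in $F$, and $\Delta([n])\le s\rho|A|$ by convexity.

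By (10) and the independence of $W$ and $X$, we have $I(X;M_1,M_2|LX)=O(n/p)$. Hence, for every chain $F_0\subseteq\dots\subseteq F_\ell$,

$$\sum_{i=1}^\ell\big[r(F_i|F_{i-1})-H(X_{F_i}|LX,X_{F_{i-1}},M_1,M_2)\big]\le\Delta(F_\ell)-\Delta(F_0)+O(n/p).\tag{12}$$

Each bracket is an average divergence from the uniform law on an affine space, so it is nonnegative. Note that $Y$ is fixed under its conditioning.

**Hit probabilities.** For $t\in B$ let $q_t=\mathbb P[X_t+Y_t\in\Omega]$, and order $B$ by decreasing $q_t$. Call $t$ *fresh* if its rank given all earlier elements of $B$ is at least $k$. For $J\subseteq B$, let $J^*$ be the set of its fresh elements. Let $T\subseteq A$ be the random set of planted positions, and put

$$C(J)=\{j\in A:r(j|J\cup T)<k\}.$$

We claim that

$$s\sum_{t\in J^*}q_t-O(n/p)\le\Delta(J)\le s\rho\,\mathbb E|C(J)|+3n.\tag{13}$$

For the lower bound, add the elements of $J$ in order in (12). By Lemma 3(c) and (1), a fresh element contributes at least $sq_t-\log7$.

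For the upper bound, condition on $T$ and use convexity. Given $T$, the density of $X$ relative to the uniform law is $2^{s|T|}\mathbb 1\{X_T\in\Omega^T\}$. Call $j\in A$ *spent* if $r(j|J\cup(T\cap[j-1]))<k$. Reveal the positions of $T$ in increasing order and apply Lemma 3(c) at each unspent one. This bounds the density of $(LX,X_J)$ by $6^n2^{su}$, where $u$ counts the spent elements of $T$. Being spent is independent of $\{j\in T\}$ and implies $j\in C(J)$. So $\mathbb Eu\le\rho\,\mathbb E|C(J)|$, which proves (13).

Applying (11) to $J\cup C(J)$ gives

$$|C(J)|\le r(J)/m-|J|+2|T|+O(\rho^2n).\tag{14}$$

If $J$ is an initial segment of $B$, then $r(J)\le2m|J^*|+kn$. Using (11), (13), (14) and $1/(ps)=\rho^2$, we obtain

$$|J|\le2|J^*|+O(\rho^2n),\qquad\sum_{t\in J^*}q_t\le\rho\,(2|J^*|-|J|)+O(\rho^2n).\tag{15}$$

Take $J=\{t:q_t>\rho\}$. The second inequality gives $\sum_{J^*}(q_t-\rho)=O(\rho^2n)$. The first holds for all initial segments, so summation by parts gives

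$$\sum_{t\in B}(q_t-\rho)_+\le2\sum_{t\in J^*}(q_t-\rho)+O(\rho^2n)=O(\rho^2n).\tag{16}$$

On the other hand, the constraint on $d_1$ says that the average of $\sum_Bq_t$ over all states is at least $\rho n/2-n/m$. By Markov's inequality, with probability $1-o(1)$ the state is regular and satisfies

$$\sum_{t\in B}|q_t-\rho|\le\rho^{3/2}n.\tag{17}$$

Call such a state *efficient*. In an efficient state, (15) with $J=B$ gives $|B^*|=|B|-o(n)$. Then (13) and (14) give, for all $J\subseteq B$,

$$\Delta(J)\ge s\rho(|J|-o(n)),\qquad\mathbb E|C(J)|\ge|J|-o(n),\qquad r(B)\ge2m|B|-o(mn).\tag{18}$$

**Lemma 6.** *In an efficient state there are $B_0\subseteq B$, with $|B_0|=n/2-o(n)$, and an injection $\pi:B_0\to A$ such that $\sum_{t\in B_0}\mathbb P[\mathcal B_t]=o(\rho n)$. Here $\mathcal B_t$ is the event that $X_t+Y_t$ and $X_{\pi(t)}$ differ and at least one of them is in $\Omega$.*

*Proof.* **Finding the partners.** Let $J$ be a uniformly random subset of $B$, independent of $T$. Define the monotone function $f_j(J)=1$ if $j\in C(J)$, and $f_j(J)=-1$ otherwise. In the next three facts we average over $j\in A$, $T$ and $J$.

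First, $\mathbb P[f_j=1]\ge1/2-o(1)$ by (18).

Second, put $F=C(J)\cap C(B\setminus J)$. Submodularity gives

$$r(B)+r(F)\le r(J\cup T\cup F)+r((B\setminus J)\cup T\cup F)\le2m|B|+4m|T|+2kn .$$

So $\mathbb E|F|=o(n)$ by (11) and (18). With the first fact, this gives $\mathbb P[f_j(J)=f_j(B\setminus J)]=o(1)$. That probability is the average Fourier weight on even degrees.

Third, obtain $J'$ from $J$ by flipping each membership with probability $1/4$. We have $C(J)\cup C(J')\subseteq C(J\cup J')$, and (14) bounds the expected size of this set by $5|B|/8+o(n)$. Hence

$$\mathbb P[f_j(J)\ne f_j(J')]\le2\cdot\tfrac58-2\cdot\tfrac12+o(1)=\tfrac14+o(1).$$

If $w_i$ is the average Fourier weight on degree $i$, this says that $\sum_i2^{-i}w_i\ge1/2-o(1)$. The even weights total $o(1)$, so $w_1=1-o(1)$.

Now fix a value of $T$ with $|T|=o(n)$ for which $w_1=1-o(1)$ still holds. Property 2 and monotonicity give elements $t(j)\in B$ such that

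$$\sum_{j\in A}\mathbb P\big[\mathbb 1\{j\in C(J)\}\ne\mathbb 1\{t(j)\in J\}\big]=o(n).\tag{19}$$

Let $B_0=t(A)$. By (19) and monotonicity, $\mathbb E|C(J\cup B_0)|\ge|A|-o(n)$. By (14), the same quantity is at most $|B|-|B\setminus B_0|/2+o(n)$. Thus $|B\setminus B_0|=o(n)$. Let $\pi$ be a right inverse of $t(\cdot)$.

**Ranks of the pairs.** Let $E$ be the set of $j\in A\setminus C(J)$ with $r(j|J\cup T)<m/2$. Applying (11) to $J\cup C(J)\cup E$ gives $|E|/2\le|J|-|C(J)|+o(n)$. So $\mathbb E|E|=o(n)$ by (19). Call $t\in B_0\setminus J$ *linked* if

$$\pi(t)\in C(J\cup\{t\})\quad\text{and}\quad r(\pi(t)|J\cup T)\ge m/2 .$$

By (19) and the bound on $E$, the expected number of elements of $B\setminus J$ that are not linked is $o(n)$.

For linked $t$, let $F_t$ consist of $J\cup T$ together with the earlier linked positions and their partners. Put $u_t=2m-r(t|F_t)\ge0$. By the bound on $r(B)$ in (18), the ranks $r(\{t,\pi(t)\}|F_t)$ sum to at least $2m$ times the number of linked positions, less $o(mn)$. Each is at most $2m-u_t+k$. Hence $\sum_tu_t=o(mn)$. Moreover,

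$$r(\pi(t)|F_t)\ge r(t|F_t)-r(t|J\cup T\cup\{\pi(t)\})\ge(2m-u_t)-(2m+k-m/2).$$

So, for all but $o(n)$ linked positions, both $r(t|F_t)$ and $r(\pi(t)|F_t)$ are at least $k$.

**The partners are copied.** Let $\nu_t\in\{0,1,2\}$ count the distinct points of $\Omega$ among $X_t+Y_t$ and $X_{\pi(t)}$. Apply (12), starting from $J\cup T$ and adding the linked pairs in order. When both ranks are at least $k$, Lemma 3(c) and (d) bound the uniform average of $2^{s\nu_t}$ by $1+12+18$. By (1), that pair contributes at least $s\,\mathbb E\nu_t-\log31$. By (18), the right side of (12) is at most $s\rho(|A|-|J|+o(n))$.

The remaining $t\in B_0\setminus J$ number $o(n)$ on average, and each has $\mathbb E\nu_t\le q_t+\rho'$. By (17) they add only $o(\rho n)$ to the sum of the $\mathbb E\nu_t$. Averaging over $J$ therefore gives

$$\sum_{t\in B_0}\mathbb E\nu_t\le\rho n/2+o(\rho n).$$

Finally, $\mathbb P[\mathcal B_t]=2\,\mathbb E\nu_t-q_t-\rho'$. Summing and using (17) proves the lemma. $\blacksquare$

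### D. The Code Copies the Hidden Bits

For $t\in B_0$ put $\xi_t=e_t+y_t+e_{\pi(t)}$, which is a function of $(M_1,M_2,e)$.

**Lemma 7.** *With probability $1-o(1)$, the state is efficient and satisfies*

$$\sum_{t\in B_0}\mathbb P[\xi_t=1,\ X_{\pi(t)}\in\Omega]=o(\rho n),\qquad I(b_A;M_2,Z)=o(n).\tag{20}$$

*Proof.* For $j\in A$ write $\Phi_j=\Phi(X_j,e_j)$. These variables are independent, and they are functions of $\Xi$. They are also independent of $(W,e)$, because the law of $(\phi(X_j),(-1)^{e_j})$ is invariant under changing both signs. By (8) and (9),

$$\sum_{j\in A}I(\Phi_j;M_1,M_2,e)\le I(\Phi_A;M_2,b|W,e)+H(M_1|M_2,W,b,e)=O(n/\sqrt m).$$

By Pinsker's inequality, the distances between the laws of $(\Phi_{\pi(t)},\xi_t)$ and the products of their marginals sum to $O(nm^{-1/4})=o(\rho n)$.

Outside $\mathcal B_t$ we have $\Phi(X_t+Y_t,e_t+y_t)=(-1)^{\xi_t}\Phi_{\pi(t)}$. In an efficient state, Lemma 6 and (17) therefore give

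$$\sum_{t\in B}\mathbb E\,\Phi(X_t+Y_t,e_t+y_t)=\frac\rho4\Big(\frac n2-2\sum_{t\in B_0}\mathbb P[\xi_t=1]\Big)+o(\rho n).$$

By the constraint on $d_2$, the average of the left side over all states is at least $\rho n/8-n/m$. By (16), states that are not efficient contribute $o(\rho n)$ to this average. So, with probability $1-o(1)$ over the state,

$$\sum_{t\in B_0}\mathbb P[\xi_t=1]=o(n).\tag{21}$$

The near independence of $\Phi_{\pi(t)}$ and $\xi_t$ turns this into the first claim.

For the second claim we account for the rate of Encoder 2:

$$H(M_2)=I(M_2;Z)+I(M_2;b_A|Z)+H(M_2|Z,b_A).\tag{22}$$

In every regular state,

$$nh-O(n/m)=I(M_2;Z|X,a)\le I(M_2;Z)+I(b;X,a|Z).$$

The last term is $n-H(e|X)\le\rho n$. Thus $I(M_2;Z)\ge nh-o(n)$.

Next, $b_B$ is uniform and independent of $(Z,b_A,X,a)$. These variables and $M_2$ determine $b_t+\xi_t=a_t+y_t+e_{\pi(t)}$. Whenever (21) holds, Fano's inequality therefore gives $H(M_2|Z,b_A)\ge n/2-o(n)$.

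Finally, we average over states. The decoder recovers $K^n$, so Fano's inequality gives

$$H(M_1,M_2|\omega,K^n)\le n(2h+3/2)+O(n/m).$$

Subtracting the first bound in (9) leaves $H(M_2|\omega,K^n)\le n(h+1/2)+o(n)$. Irregular states affect these estimates by $O(n/m)$, since $h\le2m$. By (22), the average of $I(M_2;b_A|Z)$ over regular states is $o(n)$. Markov's inequality and the independence of $b$ and $Z$ complete the proof. $\blacksquare$

### E. Proof of Proposition 1

Define vectors $v_t\in\mathbb R^\Omega$ by

$$v_t=\begin{cases}(-1)^{e_t}\,\mathbf 1_{X_t},&K_t=0,\\(-1)^{e_t+y_t}\,\mathbf 1_{X_t+Y_t},&K_t=1,\end{cases}$$

where $\mathbf 1_x=0$ for $x\notin\Omega$. Each $v_t$ is a function of $(S_t,\hat S_t)$. Let

$$\Gamma=\sum_tv_t,\qquad c_x=|\{t:v_t=\pm\mathbf 1_x\}|,\qquad N=\rho n/2 .$$

Fix a decoder variable $V$ and an idealized $Q$, and put $\mu(V)=\mathbb E_Q[\Gamma|V]$. For a sequence $\beta=o(1)$ with $\beta\ge1/s$, chosen below, consider the event

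$$\mathcal E=\big\{\|c\|_1\le2.1N,\quad\|c\|\le\beta N,\quad\|\Gamma-\mu(V)\|^2>2.5N\big\}.$$

**Under the idealized distribution.** Given $V$, the $v_t$ are independent. Let $\lambda=\mathbb E_Q[c|V]$. The conditional mean of $\|c-\lambda\|_1$ is at most $\sqrt{|\Omega|n}=o(\beta N)$. So the first two conditions in $\mathcal E$ have conditional probability $o(1)$ unless $\|\lambda\|_1\le2.2N$ and $\|\lambda\|\le2\beta N$. In that case, Lemma 2 shows that the third has conditional probability $o(1)$. Hence $Q(\mathcal E)=o(1)$.

**Under the system-induced distribution.** Fix a state as in Lemma 7. Partition $[n]$ into blocks, namely the pairs $\{t,\pi(t)\}$ and the remaining singletons. Give a pair the vector $w=v_t-v_{\pi(t)}$, a singleton $t\in B$ the vector $w=v_t$, and a singleton $j\in A$ the vector $w=-v_j$. By (17), Lemma 6 and (20),

$$\Gamma=2\sum_{j\in A}v_j+\sum_{\rm blocks}w,\qquad\mathbb E\sum_{\rm blocks}\|w\|^2\le\eta N,\tag{23}$$

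for some positive $\eta=o(1)$. The counts contributed by $A$ have total $(1+o(1))N$ and Euclidean norm $o(N)$, in probability. By (23), those contributed by $B$ differ from them by $o(N)$ in $\ell_1$. So the first two conditions in $\mathcal E$ hold with probability $1-o(1)$ for a suitable $\beta$.

Sample each block independently with probability $\sqrt\eta$, and let $\mathcal R$ be the union of the sampled blocks. The sum of their vectors, divided by $\sqrt\eta$, estimates $\sum w$ with mean square error at most $\sqrt\eta N$. Let $T'$ be the set of locked positions, and define

$$\mathcal G=(X,a,Z,M_2,T',\mathcal R,b_{\mathcal R\cup T'}),\qquad\alpha=\sum_{j\in A\setminus T'}v_j .$$

Then $\mathcal G$ determines $V$, the estimator and $\sum_{j\in T'}v_j$. Consequently

$$\Gamma-\mu(V)=2\alpha+\Gamma_0+\Gamma_1,\tag{24}$$

where $\Gamma_0$ is a function of $\mathcal G$ and $\mathbb E\|\Gamma_1\|^2=o(N)$. The vectors $v_j\mathbb 1\{j\notin T'\}$ are independent and centered. Lemma 2 gives $\|\alpha\|^2=(3/4+o(1))N$ in probability.

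It remains to show that $\Gamma_0$ cannot cancel $2\alpha$. Let $b'$ be a conditionally independent copy of $b$ given $\mathcal G$, and let $\alpha'$ be the corresponding copy of $\alpha$. For every unit vector $u$ determined by $\mathcal G$, comparing operator and Frobenius norms gives

$$\big(\mathbb E\langle\alpha,u\rangle^2\big)^2\le\mathbb E\big\|\mathbb E[\alpha\alpha^{\mathsf T}|\mathcal G]\big\|_F^2=\mathbb E\langle\alpha,\alpha'\rangle^2.\tag{25}$$

Given $T'$, the bits $a_j$ with $j\notin T'$ are uniform and independent of $(X,Z,b,\mathcal R)$, while $a_{T'}$ is determined by $(X,b_{T'})$. So the posterior of $b$ given $\mathcal G$ depends only on $(Z,M_2,T',\mathcal R,b_{\mathcal R\cup T'})$. It follows that, given $(Z,T',\mathcal R)$, the pair $(b,b')$ is independent of $X$ and of the unlocked bits $a_j$. By (20), it also follows that

$$I(b_A;b_A')\le I(b_A;M_2,Z)+\mathbb E|\mathcal R\cup T'|=o(n).$$

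Thus $b_A+b_A'$ has divergence $o(n)$ from the uniform law. A sum $U$ of $|A|$ independent uniform signs satisfies $\mathbb E\exp(U^2/(4|A|))\le\sqrt2$. Hence (1) gives

$$\mathbb E\Big(\sum_{j\in A}(-1)^{b_j+b_j'}\Big)^2=o(n^2).\tag{26}$$

The same bound holds for the sum over $A\setminus T'$, since $\mathbb E|T'|^2=o(n^2)$. Now

$$\langle\alpha,\alpha'\rangle=\sum_{i,j\in A\setminus T'}\mathbb 1\{X_i=X_j\in\Omega\}\,(-1)^{a_i+a_j+b_i+b_j'}.$$

Averaging over the bits $a_j$ shows that the terms with $i\ne j$ contribute $O(N^2/|\Omega|)$ to the second moment. In the diagonal terms, the indicators $\mathbb 1\{X_j\in\Omega\}$ are i.i.d. with mean $O(\rho)$ given $(Z,T',\mathcal R,b,b')$, by Lemma 3(a). By (26), these terms contribute $O(N)+O(\rho^2)\,o(n^2)$. So the right side of (25) is $o(N^2)$.

Take $u$ in the direction of $\Gamma_0$, or arbitrarily if $\Gamma_0=0$. Then, with probability $1-o(1)$,

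$$\|2\alpha+\Gamma_0\|^2\ge4\big(\|\alpha\|^2-\langle\alpha,u\rangle^2\big)\ge(3-o(1))N .$$

By (24), the third condition in $\mathcal E$ holds with probability $1-o(1)$. Averaging over states gives $P(\mathcal E)=1-o(1)$. All estimates are uniform in $V$ and $Q$, so $\delta\ge1-o(1)$. $\blacksquare$

## VI. Proofs of the Theorems

### A. Proof of Theorem 1

Choose $s$ so that Proposition 1 gives $\delta\ge1-\varepsilon/3$, and let $P_0$ be the basic source. Put $\gamma=1/(4m)$, and take the point obtained by adding $\gamma$ to each coordinate of (4). Some fixed code for $P_0$ exceeds (4) by at most $\gamma/2$. Its distortions are continuous in the source distribution, so (a) holds in a neighborhood of $P_0$.

For a small $\eta>0$, every source in a sufficiently small open neighborhood $\mathcal P$ of $P_0$ can be written as $(1-\eta)P_0+\eta P_1$. Take a code as in (b), and mark the positions drawn from $P_1$. Condition on the event that at least $n'=\lfloor(1-2\eta)n\rfloor$ positions are unmarked. This event has probability tending to one. Keep the first $n'$ unmarked positions, and append the marks and all other source letters to $\omega$.

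The result is a code of length $n'$ for $P_0$. Its rates and distortions have grown by a factor tending to at most $1/(1-2\eta)$. For small $\eta$ and large $n$, Proposition 1 therefore applies to it.

Given $V$ and an idealized $Q$, generate marks under $Q$ letter by letter, using their true conditional law given the source letter. This does not change the total variation distance. Append the marks and the discarded letters to $V$. Under $Q$, the kept letters are still conditionally independent. Proposition 1 supplies an event whose conditional probability is at least $1-\varepsilon/3$ under $P$ and at most $\varepsilon/3$ under $Q$. Removing the conditioning gives $\delta\ge1-\varepsilon$ for large $n$. $\blacksquare$

### B. Proof of Theorem 2

Fix a code of length $\ell$ that exceeds the point by at most $\gamma/2$. Let $\overline P$ be its time-averaged distribution of $(S_t,\hat S_t)$, and let $d$ be the size of the support of $\overline P$.

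**Encoders and decoder:** Permute the $n$ positions uniformly at random using $\omega$. Run the fixed code independently on $\lfloor(1-\eta)n/\ell\rfloor$ blocks. Send the remaining letters uncompressed, and let the decoder pass them through $\overline P_{\hat S|S}$. The distortions are those of $\overline P$. For small $\eta>0$ and large $n$, the rates exceed the point by at most $\gamma$.

**Analysis:** Let $\mathsf T$ be the joint type of $(S^n,\hat S^n)$. Both $P_{S^n\hat S^n}$ and $\overline P^{\,n}$ are uniform on type classes, so their divergence equals the divergence between the two laws of $\mathsf T$. Constants below may depend on everything except $n$.

Under $P$, the count vector $n\mathsf T$ contains an independent multinomial summand with at least $\eta n$ trials and $d$ positive probabilities. Hence $P[\mathsf T=\tau]\le Cn^{-(d-1)/2}$ for every $\tau$. Stirling's formula gives

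$$\overline P^{\,n}[\mathsf T=\tau]\ge C^{-1}n^{-(d-1)/2}\,2^{-nD(\tau\|\overline P)}$$

for every type $\tau$, after enlarging $C$. Therefore

$$D\big(P_{S^n\hat S^n}\,\big\|\,\overline P^{\,n}\big)\le2\log C+n\,\mathbb E\,D(\mathsf T\|\overline P).$$

The type has mean $\overline P$ and entries of variance $O(1/n)$. Bounding divergence by $\chi^2$ divergence shows that the last term is $O(1)$. Finally, take $V=\hat S^n$ and use $\|P-Q\|_{TV}\le1-\frac12\,2^{-D(P\|Q)}$. $\blacksquare$

*Remark 2.* Definition 2 requires independence across single letters. Theorem 1 does not restrict the likelihood encoder applied to blocks of letters, which leads to multi-letter bounds. Nor does it restrict approximations in normalized divergence, which Theorem 2 shows are always available with common randomness.

## VII. Conclusion

We have shown that approximation by a memoryless test channel, which costs nothing with one encoder, can cost a positive rate with two. For the sources and joint distortion measures constructed here, every long code near a certain achievable point must reproduce at one position an error that is hidden at another. The decoder cannot remove the resulting dependence, and a single histogram test detects it. The obstruction appears only in fluctuations of order $\sqrt n$, and bounded divergence from an i.i.d. distribution remains attainable. Whether it also occurs with small alphabets, or with one distortion measure per source, remains open.
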